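# A Universal Bilinear Minmax Control Problem

Claude

*Autonomous unpublished manuscript*

We construct one bilinear system, with a scalar control, a scalar time-varying disturbance and a linear terminal cost, such that every measurable function from [0,1] to [−1,1] is its unique open-loop minmax control for some initial state. We also determine all possible sets of minmax controls for three classes of such systems. In contrast, some entire functions are the unique minmax control of no polynomial problem with constant uncertainty ranging over a cube.

## 1. Introduction

Kaśkosz [6] proved a necessary condition for open-loop minmax controls under time-varying uncertainty, and an approximate condition for suboptimal controls. In her first example the condition singles out the control $u(t)=t$. One may hope that for simple data stronger conditions would always reveal some structure of the solution. Without uncertainty this is so: a unique optimal control of an analytic system, affine in one scalar input, is analytic on an open dense set of times [12].

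We show that no such improvement is possible for minmax problems, even for one fixed bilinear system. For that system the condition of [6] is also sufficient, and as the initial state runs along a polynomial curve, every admissible control occurs as its only solution. The same system shows that the approximate condition of [6] cannot be made exact by allowing a larger distance that still tends to zero. Finally, we prove that this universality is impossible with polynomial data and constant uncertain parameters in a cube.

## 2. Problem formulation

Let $\mathcal M$ be the set of measurable functions $[0,1]\to[-1,1]$, regarded as a subset of $L^2[0,1]$. Both the control $u$ and the disturbance $v$ range over $\mathcal M$. Put
$$\hat u(t)=\int_0^t u(s)\,ds,\qquad d(u,u')=\max_t|\hat u(t)-\hat u'(t)|.$$
The distance $d$ induces the weak topology on $\mathcal M$, in which $\mathcal M$ is compact. The word "closed" without qualification refers to the $L^2$ norm.

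We consider systems in $\mathbb R^m$ with constant matrices:
$$\dot x=(A_0+uA_1+u^2A_2+vA_3)x,\qquad x(0)=x_0,\qquad h(x)=\langle c,x\rangle. \tag{2.1}$$
They satisfy assumptions (A₁)–(A₅) of [6]. Write
$$H(u,v)=h(x_{u,v}(1)),\qquad I(u)=\max_{v\in\mathcal M}H(u,v), \tag{2.2}$$
and let $M(u)$ be the set of maximizing disturbances. A *minmax control* is a minimizer of $I$ on $\mathcal M$. We call the problem *bilinear* if $A_2=0$. We call it *affine* if, in addition, $H(\cdot,v)$ is affine for every $v$.

Since $v$ enters linearly, a relaxed disturbance may be replaced by its barycentre. Theorem 1 of [6] then says that a minmax control $u$ satisfies
$$\max_{v\in M(u)}\int_0^1\langle\psi_v,(A_1+2uA_2)x_{u,v}\rangle\,(u'-u)\,dt\ge0\quad\text{for all }u'\in\mathcal M, \tag{2.3}$$
where $\dot\psi_v=-(A_0+uA_1+u^2A_2+vA_3)^T\psi_v$ and $\psi_v(1)=c$.

The integral is the derivative of $H(\cdot,v)$ at $u$ in the direction $u'-u$. In an affine problem it equals $H(u',v)-H(u,v)$, so (2.3) gives $I(u')\ge I(u)$. Thus *in an affine problem the solutions of (2.3) are exactly the minmax controls*.

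There are three elementary restrictions on the set of minmax controls. It is closed, because $I$ is continuous in norm. In a bilinear problem it is nonempty and weakly closed, because $I$ is a supremum of weakly continuous functions. In an affine problem it is also convex. We shall see that there are no others.

Maximum principles for minmax problems were obtained by Warga [14] and Palladino [9] for time-varying disturbances, and by Vinter [13] for parameters in a compact metric space. The closest result on regularity that we know is Sussmann's theorem [12]. It says that for an analytic system affine in one scalar input, every transfer between two states can be made by a control analytic on an open dense set. Sussmann also showed that this fails for $C^\infty$ systems. Examples of reachable sets and value functions that are not subanalytic are given in [8].

Prescribing a minmax control $u_*$ is easy if the data may contain an analytic function built from $u_*$. Take $\dot x=vx+u$, $x(0)=0$, with constant $v\in[-1,1]$ and the cost $\big(x(1)-\int_0^1e^{v(1-t)}u_*\,dt\big)^2$. Our system, however, is polynomial and fixed in advance. In this respect it resembles the universal differential equations of Rubel [11], Boshernitzan [1] and Bournez and Pouly [2]. Their solutions approximate all continuous functions, whereas we obtain all admissible measurable functions exactly.

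Several tools below are borrowed. The spikes in Lemma 3 adapt an idea of [1]. The use of $\sin\pi\kappa$ to force integer values is familiar from Richardson [10]. Inputs with separated frequencies are a standard way to imitate additional inputs (see [7]). The realization of iterated integrals by bilinear systems is classical [4].

## 3. The main theorem

We use initial states of the form
$$x_0(\theta)=(1,\theta,\dots,\theta^l,0,\dots,0),\qquad \theta\in[-5,5], \tag{3.1}$$
and write $H_\theta$, $I_\theta$ for the functionals (2.2).

**THEOREM 1.** *There are three systems (2.1), (3.1), each with strictly lower triangular matrices of zeros and ones and an integer vector $c$, with the following properties.*

*(a) The first problem is affine for all $\theta$. Every nonempty closed convex set $K\subset\mathcal M$ is its set of minmax controls for some $\theta$.*

*(b) The second problem is bilinear. Every nonempty weakly closed set $K\subset\mathcal M$ is its set of minmax controls for some $\theta$.*

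*(c) Every closed set $K\subset\mathcal M$, including the empty set, is the set of minmax controls of the third problem for some $\theta$.*

*In each case $H_\theta(u,0)=0$ for all $u$. For the chosen $\theta$ we have $\inf I_\theta=0$, and $M(u)=\{0\}$ for every $u\in K$.*

Taking a single point for $K$ in (a), we obtain the following.

**COROLLARY 1.** *For every $u_*\in\mathcal M$ there is a $\theta$ such that $u_*$ is the only minmax control of the first problem and the only control satisfying (2.3).*

Hence no property of the function $u_*$ beyond admissibility can follow from any necessary condition valid for this system. This remains so if one assumes a saddle point, a unique minmax control and a unique worst disturbance.

The dimensions of the three systems are large, and we have not computed them. The number $\theta$ encodes $K$ exactly, so no stability under perturbation of $\theta$ is asserted.

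## 4. Proof of Theorem 1

The disturbance will select one of countably many inequalities describing $K$, and it will earn a positive amount only if $u$ violates that inequality. Lemmas 1 and 2 let a bounded scalar disturbance make this selection. Lemmas 3 and 4 provide the inequalities.

For inputs $a_1,\dots,a_q\in L^\infty[0,1]$ put $a_0=1$, and define iterated integrals, indexed by words $\sigma$, by
$$X_\emptyset=1,\qquad X_{\sigma i}(t)=\int_0^tX_\sigma a_i\,ds.$$
A *polynomial functional* of these inputs and of finitely many real constants is a finite sum $\sum_\sigma P_\sigma X_\sigma(1)$, where the $P_\sigma$ are polynomials in the constants with rational coefficients.

Integration by parts shows that a product of iterated integrals is an integer combination of iterated integrals. So polynomial functionals form an algebra, which contains $\int_0^1Ya_i\,dt$ for every rational polynomial $Y$ in the $X_\sigma(t)$. They are continuous along sequences in which the constants converge and the inputs converge weak star. Indeed, by induction and equicontinuity, each $X_\sigma$ then converges uniformly.

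Call a function of $(t,\kappa,\theta)\in[0,1]\times\mathbb R^r\times\mathbb R$ *generated* if it is a component of the solution $y_{\kappa,\theta}$ of a system
$$\dot y=F(y),\qquad y(0)=p(\kappa,\theta), \tag{4.1}$$
where $F,p$ are rational polynomial maps and the solution exists on $[0,1]$ for all $\kappa,\theta$.

The functions $t$, $\kappa_i$, $\theta$, $(1+t)^{-1}$ and $(1+t^2)^{-1}$ are generated. By adjoining components one sees that sums, products and primitives vanishing at $0$ of generated functions are generated. The same holds for $e^g$, $\sin g$ and $\cos g$ if $g$ is generated and vanishes at $t=0$. In particular, we may always arrange that the first $r$ components in (4.1) are $\sin(4\kappa_i\arctan t)$. Then
$$(y_{\kappa,\theta})_i(1)=\sin\pi\kappa_i,\qquad i=1,\dots,r. \tag{4.2}$$

For the moment let the control be a pair $\mathbf u=(u_1,u_2)\in\mathcal M^2$. Later we put $\mathbf u=(u,u^2)$. Consider a functional
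$$T(\mathbf u,y)=\int_0^1Q\big(u_1(t),u_2(t),\hat u_1(t),y(t),y(1)\big)\,dt, \tag{4.3}$$
where $Q$ is a rational polynomial, jointly affine in its first two arguments.

**LEMMA 1.** *Assume (4.1)–(4.3). There is a polynomial functional $J$ of $\mathbf u$, $\theta$, additional inputs $a$ and additional constants $e$, such that for all $\mathbf u,\theta$:*

*(i) if $T(\mathbf u,y_{k,\theta})\le0$ for all $k\in\mathbb Z^r$, then $J<0$ for all $a,e$;*

*(ii) if $T(\mathbf u,y_{k,\theta})>2$ for some $k\in\mathbb Z^r$, then $J>0$ for some $e$ and some continuous $a$.*

*Proof.* Consider $\kappa\in\mathbb R^r$, a vector function $y$ and a scalar function $E$, with bounded second derivatives and with $y(0)=p(\kappa,\theta)$, $E(0)=1$. They are freely parametrized by
$$a=(\ddot y,\ddot E),\qquad e=(\kappa,\dot y(0),\dot E(0)).$$
Put
$$\rho=2+\theta^2+|\kappa|^2+|y(0)|^2+\int_0^1|\dot y|^2dt.$$
Then $\rho\ge\max\{2,\,|\theta|,\,|\kappa|+1,\,\|y\|_\infty+1\}$. Since $F,p,Q$ are polynomials, there is a fixed integer $D\ge1$ such that $R=\rho^D$ bounds the following quantities:

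- the Lipschitz constants of $F$ and $p(\cdot,\theta)$ on the balls of radius $\rho$;
- the absolute value and the Lipschitz constant of $T(\mathbf u,\cdot)$ on the ball of radius $\rho$ in the supremum norm, for all $\mathbf u\in\mathcal M^2$.

Define
$$P=\int_0^1|\dot y-F(y)|^2dt+\sum_{i=1}^ry_i(1)^2,\qquad Z=\int_0^1(\dot E-5RE)^2dt,$$
$$J=T(\mathbf u,y)-2-4R\big(Z+E(1)^2P\big). \tag{4.4}$$
The number $R$ does not depend on $t$ and can be taken outside the integrals, so $J$ is a polynomial functional.

For (ii), take $\kappa=k$, $y=y_{k,\theta}$ and $E(t)=e^{5Rt}$. This is possible because $R$ does not involve $E$. Then $P=Z=0$ and $J>0$.

For (i), suppose that $J\ge0$. Then $T(\mathbf u,y)\ge2$. Since $T(\mathbf u,y)\le R$, we also have $Z+E(1)^2P<1/4$. Therefore
$$E(1)=e^{5R}\Big(1+\int_0^1e^{-5Rt}(\dot E-5RE)\,dt\Big)>\tfrac12e^{5R},$$
and so $P<\eta^2$, where $\eta=e^{-5R}$.

If $|\kappa'-\kappa|\le1$, then
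$$\|y-y_{\kappa',\theta}\|_\infty\le(\eta+R|\kappa'-\kappa|)e^R, \tag{4.5}$$
provided the right side is less than 1. To see this, apply Gronwall's inequality up to the first time at which the distance equals 1. Until then both curves lie in the ball of radius $\rho$.

Take first $\kappa'=\kappa$. By (4.2), (4.5) and $P<\eta^2$, the vector $(\sin\pi\kappa_i)_i$ has length at most $2\eta e^R$. Since $|\sin\pi s|\ge2\operatorname{dist}(s,\mathbb Z)$, some $k\in\mathbb Z^r$ satisfies $|k-\kappa|\le\eta e^R<1$. Now (4.5) with $\kappa'=k$ gives
$$\|y-y_{k,\theta}\|_\infty\le2R\eta e^{2R}\le e^{-2R}.$$
Hence $T(\mathbf u,y_{k,\theta})\ge2-Re^{-2R}>0$, contrary to the hypothesis of (i). ∎

**LEMMA 2.** *Let $J$ be a polynomial functional of $\mathbf u$, $\theta$, inputs $a_1,\dots,a_q$ and constants $e_1,\dots,e_{q'}$. There is a polynomial functional $\tilde H$ of $\mathbf u$, $\theta$ and one scalar input $v$, vanishing at $v=0$, such that for all $\mathbf u,\theta$:*

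*(i) if $J<0$ for all $a,e$, then $\tilde H<0$ for all $v\ne0$;*

*(ii) if $J>0$ for some $e$ and some continuous $a$, then $\tilde H>0$ for some $v\in\mathcal M$.*

*Proof.* Let $\nu=3q+q'$. Put $z_\nu=v$ and $z_i(t)=\int_0^tz_{i+1}\,ds$ for $0\le i<\nu$. For these $i$ define
$$\alpha_i=\int_0^1tz_i^2\,dt,\qquad\beta_i=\int_0^1(1-t)z_i^2\,dt,\qquad W=\prod_{i<\nu}\alpha_i\beta_i(\alpha_i+\beta_i).$$
If $v\ne0$, all these numbers are positive, and we set
$$\varphi_i=\frac{z_i^2}{\alpha_i+\beta_i},\qquad\lambda_i=\frac{\alpha_i}{\beta_i}-\frac{\beta_i}{\alpha_i}.$$
Thus $\varphi_i$ is a probability density, and $\lambda_i$ is the image of its mean under a fixed homeomorphism $(0,1)\to\mathbb R$. Substitute in $J$
$$a_j=\lambda_{3j-3}+\lambda_{3j-2}\,\varphi_{3j-1},\qquad e_j=\lambda_{3q+j-1}. \tag{4.6}$$
For a large integer $D'$, multiplication by $W^{D'}$ clears all denominators. So $W^{D'}J$ agrees, for $v\neq0$, with a polynomial functional of $\mathbf u,\theta,v$. Let $\tilde H$ be $W$ times this functional. It vanishes at $v=0$, and
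$$\tilde H=W^{D'+1}J\qquad\text{for }v\ne0. \tag{4.7}$$
This proves (i).

For (ii), consider the densities $g^2$ with $g\in C_c^\infty(0,1)$ and $\int g^2=1$. Their means fill $(0,1)$. After subtraction of a constant smaller than its minimum, any continuous function is a bounded almost everywhere limit of multiples of such densities. By continuity of $J$, we can therefore choose $g_0,\dots,g_{\nu-1}$ so that (4.6) gives $J>0$ when $\varphi_i=g_i^2$ and each $\lambda_i$ corresponds to the mean of $g_i^2$.

It remains to approximate all these densities with a single $v$. Put
$$Y_n(t)=\sum_{j<\nu}n^{-j^2}g_j(t)\cos(n^{2j+2}t),\qquad v_n=Y_n^{(\nu)}\big/\|Y_n^{(\nu)}\|_\infty .$$
Since $Y_n$ vanishes near $0$, the function $z_i$ corresponding to $v_n$ is a positive multiple of $Y_n^{(i)}$. The identity
$$-j^2+(2j+2)i=i^2+2i-(j-i)^2$$
shows that, uniformly in $t$,
$$n^{-i^2-2i}\,Y_n^{(i)}(t)=g_i(t)\cos\big(n^{2i+2}t+i\pi/2\big)+O(1/n),\qquad i<\nu.$$
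The squares of these functions are uniformly bounded and tend weak star to $g_i^2/2$. Hence $\varphi_i\to g_i^2$ weak star for every $i<\nu$, and the $\lambda_i$ converge to the required values. For large $n$ we get $J>0$, and so $\tilde H>0$ at $v_n\in\mathcal M$. ∎

For $k=(k_1,\dots,k_7)\in\mathbb Z^7$ define
$$w_k(t)=k_1+k_2\int_0^t\exp\big(-k_3\sin^2(k_4s)\big)\,\sin\frac{k_5s}{1+s}\,ds.$$

**LEMMA 3.** *The pairs $(w_k/k_7,\;k_6/k_7)$ with $k_7\ge1$ are dense in $L^2[0,1]\times\mathbb R$. So are the pairs $(w_k/k_7,\;k_6/k_7^2)$.*

*Proof.* Multiplying $k_1,k_2,k_7$ by a common positive integer leaves $w_k/k_7$ unchanged, and $k_6$ is free. It therefore suffices to show that the closure $\mathcal W$ of the set of functions $w_k/k_7$ is all of $L^2$. This closure is invariant under addition of real constants and multiplication by real numbers.

Fix $k_4\ge4$. Let $s_j=\pi j/k_4$, $j=1,\dots,L$, be the zeros of $\sin k_4s$ in $(0,1)$. As $k_3\to+\infty$, the measures
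$$k_4\sqrt{k_3/\pi}\,\exp\big(-k_3\sin^2(k_4s)\big)\,ds$$
converge weakly on $[0,1]$ to $\frac12\delta_0+\sum_j\delta_{s_j}$. By bounded convergence, $\mathcal W$ contains the function
$$t\mapsto\sum_{s_j<t}\sin(k_5\chi_j),\qquad\chi_j=\frac{\pi j}{k_4+\pi j}.$$

The rational functions $X$ and $jX/(k_4+jX)$, $1\le j\le L$, are linearly independent, as their poles show. Since $\pi$ is transcendental, $\pi,\chi_1,\dots,\chi_L$ are linearly independent over $\mathbb Q$. By Kronecker's theorem [5, Ch. XXIII], the integer multiples of $(\chi_j)_j$ are dense modulo $2\pi$. Thus the vectors $(\sin k_5\chi_j)_j$ are dense in $[-1,1]^L$.

It follows that $\mathcal W$ contains every step function with jumps at the points $s_j$. Letting $k_4\to\infty$ completes the proof. ∎

**LEMMA 4.** *To each $S\subset\mathbb N=\{0,1,\dots\}$ one can assign $\theta(S)\in[-5,5]$ so that $\cos(\theta(S)e^{2n})$ is positive for $n\in S$ and negative for $n\in\mathbb N\setminus S$. If $S$ and $S'$ agree on $\{0,\dots,n\}$, then $|\theta(S)-\theta(S')|\le3e^{-2n}$.*

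*Proof.* For either sign, the set where $\pm\cos(\theta e^{2n})\ge1/2$ consists of closed intervals of length $\ell_n=\frac{2\pi}3e^{-2n}$, repeated with period $3\ell_n$. Every closed interval of length at least $4\ell_n$ contains one of them. We have $10>4\ell_0$ and $\ell_{n-1}>4\ell_n$. Starting from $[-5,5]$, choose at step $n$ the leftmost interval of the required sign inside the preceding one. Let $\theta(S)$ be the common point. ∎

We now prove the theorem. For $k\in\mathbb Z^7$ define, in the three cases respectively,
$$\begin{aligned}
\text{(a)}\quad&\tau_k(\mathbf u)=\int_0^1u_1w_k\,dt-k_6,\\
\text{(b)}\quad&\tau_k(\mathbf u)=k_6-\int_0^1(k_7\hat u_1-w_k)^2dt,\\
\text{(c)}\quad&\tau_k(\mathbf u)=k_6-\int_0^1(k_7^2u_2-2k_7u_1w_k+w_k^2)\,dt.
\end{aligned}$$
On $\mathcal M^2$ each of these is bounded above by
$$G_k=1+k_6^2+2k_7^2+\int_0^1w_k^2\,dt.$$

Fix an injective map $N:\mathbb Z^7\to\mathbb N$ given by an integer polynomial. One is obtained by composing the injections $j\mapsto2j^2+j$ of $\mathbb Z$ into $\mathbb N$ and $(i,j)\mapsto(i+j)^2+i$ of $\mathbb N^2$ into $\mathbb N$. With two further integers $k_8,k_9$, consider
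$$k_9^2\Big(\tau_k(\mathbf u)-G_k\exp\big(-k_8^2\cos(\theta e^{2N(k)})\big)\Big). \tag{4.8}$$

Replace the nine integers by real parameters $\kappa_1,\dots,\kappa_9$. Then $w_\kappa$ is generated, and the exponential in (4.8) is the value at $t=1$ of the generated function
$$\exp\big(-\kappa_8^2\,t\cos(\theta\,t\,e^{2N(\kappa_1,\dots,\kappa_7)t})\big).$$
Hence (4.8) is the value of a functional (4.3) on the solution of a system (4.1), (4.2), with $r=9$.

If $\cos(\theta e^{2N(k)})<0$ or $\tau_k(\mathbf u)\le0$, then (4.8) is nonpositive for all $k_8,k_9$. If the cosine and $\tau_k(\mathbf u)$ are both positive, then (4.8) exceeds 2 for suitable $k_8,k_9$. Lemmas 1, 2 and 4 therefore yield a polynomial functional $\tilde H_\theta(\mathbf u,v)$, vanishing at $v=0$, with the following property. For every $\mathcal T\subset\mathbb Z^7$ and $\theta=\theta(N(\mathcal T))$,
$$\begin{aligned}
\tau_k(\mathbf u)\le0\text{ for all }k\in\mathcal T&\ \Longrightarrow\ \tilde H_\theta(\mathbf u,v)<0\text{ for all }v\ne0,\\
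\tau_k(\mathbf u)>0\text{ for some }k\in\mathcal T&\ \Longrightarrow\ \tilde H_\theta(\mathbf u,v)>0\text{ for some }v\in\mathcal M.
\end{aligned} \tag{4.9}$$

After multiplication by a positive integer, $\tilde H_\theta$ is an integer combination of terms $\theta^jX_\sigma(1)$ in the inputs $(a_0,a_1,a_2,a_3)=(1,u_1,u_2,v)$. Take as states $x_{\sigma,j}=\theta^jX_\sigma$, for all $j$ and all words $\sigma$ up to the largest degree and length that occur. They satisfy
$$\dot x_{\emptyset,j}=0,\qquad\dot x_{\sigma i,j}=a_ix_{\sigma,j}.$$
Order them by the length of $\sigma$ and put $\mathbf u=(u,u^2)$. We obtain a system (2.1), (3.1) with matrices of the stated form and with $H_\theta(u,v)=\tilde H_\theta((u,u^2),v)$.

In cases (a) and (b) the input $u_2$ never occurs, so we omit the words containing it and get $A_2=0$. In case (a) the expression (4.8) comes from a functional $T$ affine in $u_1$. The control enters (4.4) and (4.7) only through $T$, so the problem is affine.

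The three systems are now fixed. Given $K$, let $\tilde K=\{(u,u^2):u\in K\}$. In case (c), add to $\tilde K$ the pair of constants $(0,1)$. Put
$$\mathcal T=\{k\in\mathbb Z^7:\ \sup_{\tilde K}\tau_k<0\}. \tag{4.10}$$
We claim that every $u\in\mathcal M\setminus K$ satisfies $\tau_k(u,u^2)>0$ for some $k\in\mathcal T$.

(a) By separation there are $w\in L^2$ and $b\in\mathbb R$ with
$$\max_{u'\in K}\int_0^1u'w\,dt<b<\int_0^1uw\,dt.$$
These inequalities persist under small changes of $(w,b)$, so Lemma 3 gives the required $k$.

(b) The primitives of the elements of $K$ form a compact subset of $L^2$, at a distance $\delta>0$ from $\hat u$. By Lemma 3 choose $k$ with
$$\|w_k/k_7-\hat u\|_2<\delta/3,\qquad\delta^2/9<k_6/k_7^2<4\delta^2/9.$$
Then $k\in\mathcal T$ and $\tau_k(u,u^2)>0$.

(c) Here $\tau_k(u,u^2)=k_6-\|k_7u-w_k\|_2^2$. Argue as in (b), with $u$ in place of $\hat u$ and $\delta=\min\{1,\operatorname{dist}_{L^2}(u,K)\}$. The additional pair causes no difficulty, since $\tau_k(0,1)\le k_6-k_7^2<0$.

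Take $\theta=\theta(N(\mathcal T))$. By (4.9), $I_\theta(u)=0$ and $M(u)=\{0\}$ for $u\in K$, while $I_\theta(u)>0$ for $u\notin K$. This proves the theorem when $K\ne\emptyset$.

If $K=\emptyset$ in case (c), take controls $u^n$ with values $\pm1$ tending weakly to $0$, and take $v^n\in M(u^n)$. Along a subsequence $v^n$ tends weakly to some $v$, and
$$I_\theta(u^n)\to\tilde H_\theta((0,1),v)\le0.$$
So the infimum of $I_\theta$ is $0$ and is not attained. ∎

## 5. Suboptimal solutions

Theorem 2 of [6] finds, within uniform distance $\sqrt\varepsilon$ of any $\varepsilon$-optimal control, a control that satisfies (2.3) up to an error $2\sqrt\varepsilon$. For polynomial data and a unique minmax control, one might expect an inequality of Łojasiewicz type to give an exact solution of (2.3) within some power of $\varepsilon$. The first system of Theorem 1 excludes every prescribed rate, even in the weak distance $d$.

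**THEOREM 2.** *Let $K\subset\mathcal M$ be nonempty, closed and convex, and let $\gamma:(0,\infty)\to(0,\infty)$ be nondecreasing. In Theorem 1(a), $\theta$ can be chosen so that, in addition,*
$$0<I_\theta(u)\le\gamma(d(u,K))\qquad\text{for all }u\in\mathcal M\setminus K.$$

*Proof.* Enumerate the set (4.10) as $k^1,k^2,\dots$. The functionals $\tau_k$ of case (a) depend only on $u$. They are Lipschitz for $d$, because
$$\int_0^1uw_k\,dt=\hat u(1)w_k(1)-\int_0^1\hat u\,\dot w_k\,dt.$$
Hence there are numbers $2=r_0>r_1>\cdots\to0$ such that $\tau_{k^1},\dots,\tau_{k^j}$ are nonpositive wherever $d(u,K)\le r_j$. Also, $I_\theta(u)$ is Lipschitz in $\theta\in[-5,5]$, with a constant $L$ independent of $u$.

In case (a), $\tau_k$ does not depend on $k_7$. As $N$ is injective, we may change the last coordinate of each $k^j$ so that the numbers $n_j=N(k^j)$ are positive, increase strictly, and satisfy
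$$3Le^{-2(n_j-1)}\le\gamma(r_j).$$
Put $\theta=\theta(\{n_1,n_2,\dots\})$, $\theta_j=\theta(\{n_1,\dots,n_j\})$ and $\theta_0=\theta(\emptyset)$. The family of inequalities is unchanged, so the conclusions of Theorem 1(a) hold for $\theta$.

Let $u\notin K$, and choose $j\ge1$ with $r_j<d(u,K)\le r_{j-1}$. By (4.9), $I_{\theta_{j-1}}(u)=0$. Lemma 4 now gives
$$I_\theta(u)\le L|\theta-\theta_{j-1}|\le\gamma(r_j)\le\gamma(d(u,K)).\qquad∎$$

**COROLLARY 2.** *Let $u_*\in\mathcal M$, and let $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. There is a $\theta$ for which $u_*$ is the only solution of (2.3) in the first problem, and for every sufficiently small $\varepsilon>0$ some $\varepsilon$-optimal control $u$ satisfies*
$$\|u-u_*\|_\infty\ge d(u,u_*)>\omega(\varepsilon).$$

*Proof.* Replacing $\omega$ by a majorant near $0$, we may assume that it is an increasing homeomorphism of $[0,\infty)$. Apply Theorem 2 with $K=\{u_*\}$ and $\gamma(s)=\omega^{-1}(s/2)$. One of the constants $\pm1$ is at $d$-distance at least 1 from $u_*$. For small $\varepsilon$, the segment joining it to $u_*$ contains a control $u$ with $d(u,u_*)=2\omega(\varepsilon)$. For this control $I_\theta(u)\le\varepsilon$. ∎

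## 6. Limits of universality

It is remarked in [6] that problems with constant uncertainty are essentially easier. Part (i) below gives a precise form of this difference. Part (ii) shows that very flat minima, like those in Theorem 2, must occur in any system (2.1) for which Corollary 1 holds.

Equip $\Xi=[-1,1]^{\mathbb N}$ with the product of the uniform probability measures, and put
$$u_\xi(t)=\frac13\sum_{j\ge0}\xi_j\frac{t^j}{j!},\qquad\xi\in\Xi.$$
These controls are distinct entire functions and belong to $\mathcal M$.

**THEOREM 3.** *For almost every $\xi$ both of the following hold.*

*(i) The control $u_\xi$ is not the unique minmax control of any problem*
$$\dot x=f(t,x,u,v),\qquad x(0)=x_0(v),\qquad\min_{u\in\mathcal M}\ \max_{v\in[-1,1]^q}h(x(1),v),$$
*in which $v$ is constant, $f,x_0,h$ are polynomial with real coefficients, and all trajectories exist on $[0,1]$. The degrees and dimensions are arbitrary.*

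*(ii) There are no problem (2.1), with arbitrary real data, and no constants $C,s>0$ such that*
$$d(u,u_\xi)^s\le C\big(I(u)-I(u_\xi)\big)\qquad\text{for all }u\in\mathcal M.$$

*Proof.* (i) By countability we may fix the degrees and dimensions. The coefficients then form a vector $\beta\in\mathbb R^b$. Consider those $\beta$ for which the trajectories exist on $[0,1]$ for all $u_\xi$ and all $v$. By compactness of $\Xi\times[-1,1]^q$ they form an open set, which is a countable union of closed boxes. Fix one such box $\Pi$.

The worst cost $\Phi(\beta,\xi)$ of $u_\xi$ is continuous on $\Pi\times\Xi$. The pairs $(\beta,\xi)$ for which $\xi$ is the only minimizer of $\Phi(\beta,\cdot)$ form a Borel set, since its complement is the projection of the $\sigma$-compact set
$$\{(\beta,\xi,\xi'):\ \xi'\ne\xi,\ \Phi(\beta,\xi')\le\Phi(\beta,\xi)\}.$$
The projection $\mathcal E\subset\Xi$ of this Borel set is Souslin, hence measurable. It suffices to show that $\mathcal E$ is null.

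Fix $\xi_j$ for $j>b$. The terminal cost is analytic in $(\beta,\xi_0,\dots,\xi_b,v)$ near the box $\Pi\times[-1,1]^{b+1+q}$. We use the following facts about the o-minimal structure $\mathbb R_{\rm an}$, see [3]. Sets defined by first-order formulas from analytic functions restricted to compact boxes are definable. A definable map does not increase dimension. A definable subset of $\mathbb R^{b+1}$ of dimension at most $b$ is Lebesgue null.

Assign to $\beta$ the minimizer of $\Phi$ over $(\xi_0,\dots,\xi_b)\in[-1,1]^{b+1}$, whenever it is unique. This map is definable, so its image is null. The image contains the corresponding section of $\mathcal E$. Fubini's theorem completes the proof of (i).

(ii) Since $d\le2$, we may take $C$ and $s$ to be integers. Fix them, the state dimension, and a closed ball in the space $\mathbb R^b$ of data $\beta=(A_0,\dots,A_3,x_0,c)$. There are countably many such choices, using balls of integer radius about the origin. By compactness, the set $\mathcal E$ of those $\xi$ that satisfy the inequality for some $\beta$ in the ball is closed.

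On this ball $I(u)$ is Lipschitz in $\beta$, with a constant $L$ independent of $u$. Suppose $\xi,\xi'\in\mathcal E$ correspond to $\beta,\beta'$. Adding the two inequalities, taken at $u_{\xi'}$ and $u_\xi$ respectively, gives
$$d(u_\xi,u_{\xi'})^s\le CL|\beta-\beta'|.$$
Fix all but the first $n>bs$ coordinates of $\xi$. On the remaining coordinates $d$ is given by a norm. The section of $\mathcal E$ is therefore the image of a subset of $\mathbb R^b$ under a map that is Hölder with exponent $1/s$. Its Hausdorff dimension is at most $bs<n$, so it is null. Again Fubini's theorem applies. ∎

## 7. Examples

Let $E\subset[0,1]$ be measurable, and suppose that both $E$ and its complement have positive measure in every interval. Put $u_*=1$ on $E$ and $u_*=-1$ elsewhere. For a suitable $\theta$, this is the only solution of (2.3) in the first problem, although no function equal to it almost everywhere has a point of continuity. So the theorem of [12] does not extend to bilinear minmax problems.

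Next, let $K$ consist of the constant controls with values in a given nonempty closed subset of $[-1,1]$, for instance a Cantor set. By Theorem 1(b), $K$ is exactly the set of minmax controls of the second problem for some $\theta$. For a problem as in Theorem 3(i), the worst cost is definable in $\mathbb R_{\rm an}$ on the constant controls, so the constant minmax controls form a finite union of points and intervals.

Finally, the products of inputs and states in (2.1) cannot be dispensed with. Consider $\dot x=Ax+bu+b'v$, with constant coefficients and any continuous terminal cost. Then $I(u)$ depends only on
$$\Lambda u=\int_0^1e^{(1-t)A}b\,u(t)\,dt.$$
Let $u_*$ be the unique minmax control. A point in the relative interior of $\Lambda\mathcal M$ is the image of a control with $\|u\|_\infty<1$, and hence of infinitely many controls. So $\Lambda u_*$ lies on the relative boundary. A supporting hyperplane shows that $u_*$ is the sign of a nonzero analytic function. Thus a unique minmax control of such a linear system is bang-bang with finitely many switchings, while for one bilinear system it can be any admissible function.
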